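# The Approximability of Deletion-Robust Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $k$ noisy evaluations of a Gaussian process to reduce its variance, when an adversary then deletes $\tau$ of the outcomes. Without deletions, this non-submodular problem has a constant-factor approximation at every fixed signal-to-noise ratio. A robust counterpart was proposed in [1], but the parameter bounds behind it were withdrawn. We determine the best polynomial-time ratio up to a factor $k^{\varepsilon}$, assuming $\mathrm{NP}\ne\mathrm{RP}$. It is $1/\tau$ if each experiment can be run once, and $\min\{1,k/\tau^2\}$ if experiments can be replicated. Replication therefore gives a constant factor for $O(\sqrt k)$ deletions, and no efficient algorithm extends this to $k^{1/2+\varepsilon}$ deletions. One fast deterministic algorithm attains both ratios. The hardness holds for a single target, and even if the algorithm gets a constant factor more experiments and faces a constant factor fewer deletions. The $\sqrt k$ threshold persists for the squared exponential and Matérn kernels in unbounded dimension.

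## 1 Introduction

Experimental design, sensor placement and batch Bayesian optimization [10] share a basic step. A batch $S$ of at most $k$ experiments is chosen to maximize $F(S)$, the resulting drop in posterior variance at a set of target points. Experiments can fail, and protecting against the worst $\tau$ failures leads to

$$
\mathrm{OPT}_\tau=\max_{|S|\le k}F_\tau(S),\qquad F_\tau(S):=\min_{E\subseteq S,\ |E|\le\tau}F(S\setminus E).\tag{1}
$$

There are two standard conventions. In the **distinct model**, a batch is a set of candidate experiments, as in [1]. In the **replicate model**, it is a multiset, as in [9]. Each run then has independent noise, and one deletion removes one run.

**Background and related work.** For submodular objectives, Problem (1) goes back to Krause et al. [2]. Orlin et al. [3] obtained a constant factor for $\tau=o(\sqrt k)$, and the factor $1-1/e$ for much larger $\tau$ when elements have copies. Bogunovic et al. [4] showed that $\sqrt k$ is no barrier in the submodular case, even without copies.

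Variance reduction is not submodular. Its submodularity ratio is, however, bounded in terms of the signal-to-noise ratio (SNR), so Greedy gives a constant factor when $\tau=0$ [7, 8].

Bogunovic, Zhao and Cevher [1] began the study of Problem (1) beyond submodularity, with variance reduction as one of their two applications. Their guarantee involves further parameters, such as the inverse curvature. A proposition bounding the curvature parameters of variance reduction was removed from the revised paper because of an error. These parameters were later examined under additional assumptions [6], and the robust guarantees of [5] also depend on curvature. To our knowledge, it has remained open whether bounded SNR allows a constant factor for a growing number of failures.

Computational methods for design under sensor failure appear in [12]. Inapproximability is known for selecting or attacking the sensors of a Kalman filter [11]. Hardness of the adversary's task does not by itself make Problem (1) hard: constrained submodular minimization is inapproximable [13], yet [3, 4] find good robust sets.

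**Main contributions:**

- We determine the exponent of the best polynomial-time ratio for Problem (1) at any fixed SNR. Each entry below is attained up to a constant (Theorem 1). No non-constant entry can be improved by a factor $k^\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 2).

| Deletions | Distinct model | Replicate model |
|---|---|---|
| $\tau=k^a$, $0<a\le 1/2$ | $k^{-a}$ | constant |
| $\tau=k^a$, $1/2<a<1$ | $k^{-a}$ | $k^{1-2a}$ |
| $\tau=ck$, $0<c<1$ | $1/k$ | $1/k$ |

- In the linear regime emphasized in [1], this rules out a constant factor depending only on the SNR, for every efficient algorithm.
- We transfer the results to robust feature selection in ridge regression (Corollary 1). We also rule out constant factors for the kernels commonly used in Bayesian optimization (Theorem 3).

## 2 Preliminaries

**Setup.** Let $V$ be a set of $n$ candidate experiments and $M$ a finite set of targets. The prior covariance matrix of the candidates is $K\succeq0$. The vector $b_i\in\mathbb R^M$ lists the covariances between candidate $i$ and the targets. After scaling the noise variance to one, the variance reduction is

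$$
F(S)=\sum_{i,j\in S}\big[(K_S+I)^{-1}\big]_{ij}\,\langle b_i,b_j\rangle .
$$

The SNR is at most $\rho$ if $K_{ii}\le\rho$ for all $i$. We put $\gamma=1/(1+\rho)$, which is a lower bound on the submodularity ratio of $F$ [7]. We always assume $\tau<k$, and write $|\cdot|$ for the Euclidean or Hilbert norm of a vector.

**Variational forms.** Let $C=K+I$. For weights $w=(w_i)_{i\in V}$ with $w_i\in\mathbb R^M$, define

$$
\langle b,w\rangle=\sum_i\langle b_i,w_i\rangle,\qquad \|w\|^2=\sum_{i,j}C_{ij}\langle w_i,w_j\rangle,\qquad r_i(w)=b_i-\sum_jC_{ij}w_j .
$$

Note that $\|w\|^2\ge\sum_i|w_i|^2$ and $C_{ii}\le1/\gamma$.

**Lemma 1.**

(a) $\sqrt{F(S)}$ is the maximum of $\langle b,w\rangle/\|w\|$ over nonzero $w$ supported on $S$. In particular, $F$ is monotone and $F(\{i\})\ge\gamma|b_i|^2$.

(b) For every $w$ and $S$, we have $\sqrt{F(S)}\le\|w\|+\big(\sum_{i\in S}|r_i(w)|^2\big)^{1/2}$.

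(c) Let $G$ be the Gram matrix of finitely many vectors $x_i$ in a Hilbert space. For every real vector $b$ and every $\sigma>0$,
$$
b^\top(G+\sigma^2I)^{-1}b=\min_g\ |g|^2+\sigma^{-2}\sum_i\big(b_i-\langle x_i,g\rangle\big)^2 .
$$

**Complexity tools.** We use two published results.

**Fact 1 (Petrank [15]).** There are $\varepsilon_*>0$ and a polynomial-time map from Boolean circuits to graphs with the following property. A satisfiable circuit gives a 3-colorable graph. An unsatisfiable circuit gives a graph in which every 3-coloring makes at least an $\varepsilon_*$ fraction of the edges monochromatic.

**Fact 2 (Valiant and Vazirani [16]).** Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every circuit that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.

## 3 Algorithm and its Guarantees

Like the algorithm of [1], Oblivious-Pursuit returns a union $S_0\cup S_1$ in which $S_0$ holds the individually most informative experiments. Its second stage is a matching pursuit [14] with a small fixed step. An experiment is retired once its weight passes a cap, so the resulting estimator cannot depend heavily on a few outcomes.

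In the replicate model, we let $V$ contain $2k$ copies of each candidate and treat batches as sets. The algorithm takes a guess $u$ for the square root of the optimum, and uses

$$
\Gamma=\frac{2\sqrt{\tau+1}}{\gamma}\quad\text{(distinct model)},\qquad \Gamma=\max\Big\{1,\frac{\tau}{\sqrt k}\Big\}\quad\text{(replicate model)}.
$$

**Algorithm 1: Oblivious-Pursuit$(u)$**

1. Let $S_0=\{i:|b_i|\ge u/(8\Gamma)\}$. If $|S_0|>\tau$, return any $\tau+1$ of its members.
2. Set $k'=k-|S_0|$, $\ \tau'=\tau-|S_0|$, $\ \alpha=u/(2\sqrt{k'})$, $\ w=0$ and $A=V\setminus S_0$. The cap is $u/(2\sqrt{\tau'+1})$ in the distinct model and $0$ in the replicate model.
3. Repeat $k'$ times, stopping early once $\|w\|\ge u/2$:
   - Find $i\in A$ with $|r_i(w)|\ge\alpha$. If there is none, **fail**.
   - Add $\gamma\alpha\,r_i(w)/|r_i(w)|$ to $w_i$.
   - If $|w_i|$ exceeds the cap, retire $i$ by removing it from $A$.
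4. Return $S_0\cup S_1$, where $S_1$ is the support of $w$.

### 3.1 Approximation guarantee

**Intermediate results.** Let $B=\mathrm{OPT}_\tau$ in the distinct model. In the replicate model we use the stronger benchmark $B=\mathrm{OPT}_0$.

**Lemma 2.** If $0<u^2\le B$, the algorithm does not fail.

*Proof.* Consider the start of an iteration, so that $\|w\|<u/2$. We first find $O'\subseteq A$ with $|O'|\le k'$ and $F(O')\ge u^2$.

In the replicate model, $S_0$ is empty, since otherwise $|S_0|\ge2k>\tau$. Fewer than $k$ copies have been retired. Hence $A$ contains a copy of an optimal batch, which we take as $O'$.

In the distinct model, each retired experiment has $|w_i|^2>u^2/(4(\tau'+1))$, while $\sum_i|w_i|^2<u^2/4$. At most $\tau'$ experiments are therefore retired, and $|V\setminus A|\le\tau$. Take an optimal robust set and delete exactly $\tau$ of its members, including all those outside $A$. The remainder $O'$ has size at most $k-\tau\le k'$ and value at least $B$.

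Lemma 1(b) now gives $\sum_{i\in O'}|r_i(w)|^2\ge u^2/4$. Some $i\in O'$ thus has $|r_i(w)|\ge\alpha$. ∎

**Lemma 3.** For any $u>0$, if the algorithm returns $S$, then $|S|\le k$ and $F_\tau(S)\ge\gamma u^2/(256\Gamma^2)$.

*Proof.* The size bound is immediate. Let $E\subseteq S$ with $|E|\le\tau$. If a member of $S_0$ survives, Lemma 1(a) gives $F(S\setminus E)\ge\gamma u^2/(64\Gamma^2)$. This covers a return in Step 1. Otherwise $S_0\subseteq E$, and $E_1:=E\cap S_1$ has at most $\tau'$ members.

Let $Q=2\langle b,w\rangle-\|w\|^2$. Each iteration raises $Q$ by
$$
2\gamma\alpha|r_i(w)|-C_{ii}\gamma^2\alpha^2\ge\gamma\alpha^2 .
$$
At the end, either $Q\ge\gamma u^2/4$, or $Q\ge0$ and $\|w\|\ge u/2$. Since $2\langle b,w\rangle=Q+\|w\|^2\ge2\sqrt Q\,\|w\|$, both cases give

$$
\langle b,w\rangle\ge\frac{\gamma u^2}{8},\qquad \langle b,w\rangle\ge\frac{\sqrt\gamma\,u}{4}\,\|w\|.\tag{2}
$$

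In the distinct model, $k'\ge\tau'+1$, so every weight has $|w_i|\le u/\sqrt{\tau'+1}$. In the replicate model, every weight has $|w_i|\le\gamma u/(2\sqrt k)$. In both models it follows that
$$
\sum_{i\in E_1}|w_i|\le\gamma\Gamma u/2 .
$$

Let $w'$ be $w$ with the entries in $E_1$ set to zero. Outside $S_0$ we have $|b_i|<u/(8\Gamma)$. Together with (2), this gives

$$
\langle b,w'\rangle\ge\langle b,w\rangle-\frac{\gamma u^2}{16}\ge\frac{\langle b,w\rangle}{2},\qquad
\|w'\|\le\|w\|+\frac{\sqrt\gamma\,\Gamma u}{2}\le\frac{8\Gamma\langle b,w\rangle}{\sqrt\gamma\,u}.
$$

By Lemma 1(a), $\sqrt{F(S\setminus E)}\ge\sqrt\gamma\,u/(16\Gamma)$. ∎

**Main result.** It remains to choose $u$ without evaluating $F_\tau$.

**Theorem 1.** For all $0\le\tau<k$, a deterministic algorithm using $O(nk|M|\log(2k/\gamma))$ arithmetic operations and square roots returns a batch $S$ with $|S|\le k$ and

$$
F_\tau(S)\ge\frac{\gamma^3}{2048(\tau+1)}\,\mathrm{OPT}_\tau\quad\text{in the distinct model},
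$$
$$
F_\tau(S)\ge\frac{\gamma}{512\max\{1,\tau^2/k\}}\,\mathrm{OPT}_0\quad\text{in the replicate model}.
$$

*Proof.* Let $\beta$ be the $(\tau+1)$-st largest value of $|b_i|$, counting copies. If $|V|\le\tau$, then $B=0$ and there is nothing to prove.

Choosing the top $\tau+1$ experiments shows that $B\ge\gamma\beta^2$. We also have $B\le k\beta^2$. In the replicate model, this is Lemma 1(b) with $w=0$. In the distinct model, apply the same inequality after deleting the top $\tau$ members of an optimal set. In particular, we may assume $\beta>0$.

Run Algorithm 1 with $u^2=2^j\gamma\beta^2$ for $0\le j\le\log_2(k/\gamma)$, and keep the output of the largest guess that succeeds. By Lemma 2, that guess has $u^2\ge B/2$. Lemma 3 gives the stated bounds.

An iteration updates all residuals in $O(n|M|)$ operations, because unused copies of a candidate have the same residual. ∎

### 3.2 Matching hardness

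Define

$$
\Delta=\tau\quad\text{(distinct model)},\qquad \Delta=\tau^2/k\quad\text{(replicate model)}.
$$

For $\delta\in(0,1)$, call a polynomial-time computable function $\tau=\tau(k)$ **$\delta$-admissible** if $\tau\le(1-\delta)k$ and $\Delta\ge k^\delta$ for all large $k$.

**Intermediate results.** A reduction has no efficient way to check whether a returned batch is robust. We therefore arrange that every useful batch meets one hidden block of experiments, among far more than $k$ blocks. The index of that block is a hash of a satisfying assignment. Proofs of the next two statements are in Appendix C.

**Proposition 1 (hidden block).** Fix a model and $\varepsilon,\delta\in(0,1)$. There are a constant $c\ge2$ and an efficiently computable power of two $N=N(k)$, with $k^9\le N=O(k^9)$, such that the following holds for all large $m$. Suppose we are given:

- a circuit $\varphi$ of size $m$;
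- integers $k\ge m^c$ and $\tau\le(1-\delta)k$ with $\Delta\ge k^\varepsilon$;
- an $\mathbb F_2$-linear map $H$ from assignments to $\mathbb F_2^{\log_2N}$.

In time $\mathrm{poly}(k)$ one can construct rational linear forms
$$
L_i(\lambda,z)=a_i\lambda+\langle v_i,z\rangle,\qquad a_i^2+|v_i|^2\le1\qquad(i\in V),
$$
and disjoint blocks $V_j\subseteq V$ indexed by $j\in\mathbb F_2^{\log_2N}$. If $\varphi$ has a unique satisfying assignment $x^*$, and $j^*=Hx^*$, then:

(i) Some set $O\subseteq V$ with $|O|\le k$ satisfies, for all $(\lambda,z)$ and all $|E|\le\tau$,
$$
\sum_{i\in O\setminus E}L_i(\lambda,z)^2\ge\lambda^2\Delta k^{-\varepsilon}.
$$

(ii) Let $S$ be a batch of the model that avoids $V_{j^*}$ and has $|S|\le k/\delta$. There is $z$ with $|z|^2\le k^\varepsilon$ such that $L_i(1,z)=0$ for all but at most $\delta\tau$ members of $S$.

**Lemma 4.** In Proposition 1, let $k$ and $\tau$ be polynomially bounded, efficiently computable functions of $m$. Suppose a randomized polynomial-time algorithm outputs at most $k/\delta$ members of $V$. Suppose that, whenever $\varphi$ is uniquely satisfiable, its output meets $V_{j^*}$ with probability at least $1/k$. Then $\mathrm{NP}=\mathrm{RP}$.

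**Main result.**

**Theorem 2.** Fix a model, $\rho>0$, $\varepsilon,\delta\in(0,1)$ and a $\delta$-admissible $\tau(k)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns a batch $S$ with

$$
|S|\le k/\delta\qquad\text{and}\qquad\mathbb E\,F_{\delta\tau}(S)\ge\frac{k^\varepsilon}{\Delta}\,\mathrm{OPT}_\tau
$$

on all instances with one target, SNR at most $\rho$, and sufficiently large $k$.

*Proof.* Apply Proposition 1 with $\varepsilon_0=\min\{\varepsilon,\delta\}/4$ in place of $\varepsilon$, and with $k=\lceil m^c\rceil$. Fix a rational constant $c_0>0$ with $c_0^2\le\rho$. Choose a rational $\mu>0$ with
$$
\frac{k^{2\varepsilon_0}}{2\Delta}\le\mu^2\le\frac{k^{2\varepsilon_0}}{\Delta}\le1 .
$$

Use the linear kernel, with candidate $i$ at $c_0(\mu a_i,v_i)$ and the target at $(1,0)$. The SNR is at most $\rho$. The target has prior variance one, so $F\le1$. Substituting $g=(1-\lambda,-\mu z)$ in Lemma 1(c) gives

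$$
F(S)=\min_{\lambda,z}\ (1-\lambda)^2+\mu^2|z|^2+c_0^2\mu^2\sum_{i\in S}L_i(\lambda,z)^2.\tag{3}
$$

Put $\Lambda=c_0^2\mu^2\Delta k^{-\varepsilon_0}=\Omega(k^{\varepsilon_0})$. By (i),
$$
\mathrm{OPT}_\tau\ge\min_\lambda\big[(1-\lambda)^2+\Lambda\lambda^2\big]=\frac{\Lambda}{1+\Lambda}=1-o(1).
$$

If $S$ avoids $V_{j^*}$, delete the exceptions in (ii) and set $\lambda=1$ in (3). This gives $F_{\delta\tau}(S)\le\mu^2k^{\varepsilon_0}\le k^{3\varepsilon_0}/\Delta$.

Since $F\le1$, an algorithm with the stated guarantee meets $V_{j^*}$ with probability at least
$$
\frac{(1-o(1))k^{4\varepsilon_0}-k^{3\varepsilon_0}}{\Delta}\ge\frac1k
$$
for large $k$. Lemma 4 completes the proof. ∎

**Interpretation.** Theorems 1 and 2 give the table in Section 1. On the hard instances, some batch explains almost all of the target's variance after any $\tau$ deletions. In the linear regime, every batch that misses the hidden block can be reduced to a $k^{-1+\varepsilon}$ fraction of that variance.

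The position of the threshold is visible in Lemma 3. Replication spreads an estimator of size $u$ over weights of size $u/\sqrt k$. Removing $\tau$ of them changes the estimator by $O(u\tau/\sqrt k)$. Theorem 2 shows that, in the worst case, efficient algorithms cannot do polynomially better than this bound allows.

## 4 Applications

### 4.1 Robust Support Selection

Let $X$ be a matrix whose columns have squared norm at most $\rho$. Consider the ridge objective and its set function,

$$
l(w)=-|y-Xw|^2-|w|^2,\qquad f(S)=\max_{\mathrm{supp}(w)\subseteq S}l(w)-l(0).
$$

Then $f=F$ with $K=X^\top X$ and $b=X^\top y$. Conversely, the instances of Theorem 2 have this form, with the candidates as columns and the target as $y$.

**Corollary 1.** Feature selection for ridge regression under $\tau$ deletions can be approximated within $\Omega_\rho(1/(\tau+1))$. For any efficiently computable $\tau$ with $k^\delta\le\tau\le(1-\delta)k$, the ratio $k^\varepsilon/\tau$ is not achievable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

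Here $l$ is $2$-strongly concave, and $2(1+\rho)$-smooth along each coordinate. These two properties give a constant factor without deletions [8]. The robust guarantee of [1] assumes smoothness in all directions. Corollary 1 shows that coordinate smoothness cannot replace that assumption, even when the submodularity ratio is arbitrarily close to one.

### 4.2 Standard Kernels in Robust Batch Bayesian Optimization

Call a kernel **standard** if it has the form $\kappa(|x-x'|^2)$, where
$$
\kappa(s)=\int_0^\infty e^{-sy}\,d\pi(y)
$$
for a finite nonzero measure $\pi$, and $\kappa$ decays faster than every inverse polynomial. A point mass gives the squared exponential kernel. Inverse gamma densities give the Matérn kernels, including the one used in the experiments of [1]. The SNR is the constant $\kappa(0)$, so Theorem 1 applies.

**Theorem 3.** Fix a standard kernel, a model and a $\delta$-admissible $\tau(k)$. Let the dimension be part of the input. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates Problem (1) within a constant factor in expectation, even with one target.

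For each of these kernels, replication thus gives a constant factor at $\tau=O(\sqrt k)$, and none is possible at $\tau=k^{a}$ for $1/2<a<1$. Without replication, none is possible for any $0<a<1$. The proof is in Appendix D.

## 5 Conclusion

At fixed SNR, and for $\tau$ up to any constant fraction of $k$, the approximability of robust variance reduction is $1/\tau$ without replication and $\min\{1,k/\tau^2\}$ with it, up to factors $k^\varepsilon$. A constant-factor guarantee in the linear regime therefore needs assumptions beyond the noise level and the choice of a standard kernel. The hard instances have growing dimension, so they say nothing about a fixed dimension. We have not optimized the constants in Theorem 1 or tested the algorithm empirically.

# Appendix

## A Organization of the Appendix

Appendix B proves Lemma 1. Appendix C proves Proposition 1 and Lemma 4. Appendix D proves Theorem 3.

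We use one elementary fact twice. It holds because only finitely many Vandermonde matrices are involved, and all are invertible.

**Interpolation.** For fixed integers $p<J$ there is $c_{p,J}>0$ with the following property. Among any $p+1$ distinct points of $[J]$, every real polynomial of degree at most $p$ attains an absolute value at least $c_{p,J}$ times its largest absolute coefficient.

## B Proofs from Section 2

*Proof of Lemma 1.* Part (a) is the Cauchy–Schwarz inequality for the inner product given by $C_S$. Equality holds at $w=C_S^{-1}b_S$.

For (b), let $w'$ be supported on $S$. Then
$$
\langle b,w'\rangle=\langle Cw,w'\rangle+\langle r(w),w'\rangle\le\|w\|\,\|w'\|+\Big(\sum_{i\in S}|r_i(w)|^2\Big)^{1/2}\|w'\|,
$$
and (a) applies.

For (c), put $w=(G+\sigma^2I)^{-1}b$. The gradient of the convex objective vanishes at $g=\sum_iw_ix_i$, where the residual vector is $\sigma^2w$. The value there is $w^\top Gw+\sigma^2|w|^2=b^\top w$. ∎

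## C Proofs of the Hardness Result (Section 3.2)

### C.1 Wires

A **wire** is a list of integer linear forms in an input variable $\lambda$ and private variables $z$. A designer may spend the whole budget on one form, so the completeness property below must hold for each form separately. We obtain it by randomly permuting colors, as in [18]. We amplify the gap by recursive composition, in the manner of [17].

**Lemma 5.** For every $\zeta>0$ there are constants $s,\theta\in(0,1)$ and $\eta\le\zeta s$ with the following property. From a circuit $\psi$ one can build, in polynomial time, a wire with polynomially bounded coefficients such that:

(a) If $\psi$ is satisfiable, there is a random $0/1$ vector $z$ with $\Pr[L(1,z)\ne0]\le\eta$ for every form $L$.

(b) If $\psi$ is unsatisfiable, then for all real $(\lambda,z)$, at least an $s$ fraction of the forms have $|L(\lambda,z)|\ge\theta|\lambda|$.

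*Proof.* Take the graph of Fact 1. Give each vertex $v$ two variables $x_{v1},x_{v2}$, and write $x_{v3}=\lambda-x_{v1}-x_{v2}$. Give each edge $vv'$ one variable $p_{12}$, and define

$$
p_{13}=x_{v1}-p_{12},\qquad p_{23}=x_{v'3}-p_{13},\qquad p_{21}=x_{v2}-p_{23},
$$
$$
p_{31}=x_{v'1}-p_{21},\qquad p_{32}=x_{v3}-p_{31}.
$$

These are the off-diagonal entries of a $3\times3$ table with zero diagonal, row sums $x_v$ and column sums $x_{v'}$. The base wire lists these six forms for every edge.

Suppose the graph is 3-colorable. Permute the colors of a proper coloring uniformly at random, and set the variables to the corresponding indicators. Each table then has a single nonzero entry, equal to one, in a uniformly random off-diagonal position. So each form is $0/1$-valued and equals one with probability $1/6$.

For soundness, homogeneity lets us assume $\lambda=1$. Color each vertex by a largest coordinate of $x_v$. Every table sums to one, so it has an entry $p_{ab}\ge1/6$. Suppose all its other entries have absolute value below $1/6$. Then the other two rows each sum to less than $1/3$, and so do the other two columns. The endpoints therefore receive the different colors $a$ and $b$.

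Every monochromatic edge thus has at least two entries of absolute value at least $1/6$. The base wire has parameters $\eta=\theta=1/6$ and $s=(1+\varepsilon_*)/6$.

Now replace every form $L$ of the current wire by a copy of the base wire with input $L$ and fresh private variables. For (a), draw an independent base solution, and multiply it by the $0/1$ value of $L$ in each copy. For (b), apply base soundness in every copy whose input is large. This multiplies $\eta$, $s$ and $\theta$ by their base values. With $t$ levels, $\eta/s=(1+\varepsilon_*)^{-t}$, so a constant $t$ suffices. ∎

### C.2 Proof of Proposition 1

Implicit constants depend only on $\varepsilon$ and $\delta$. Put $q=\lceil90/\varepsilon\rceil$ and $P=k^{\varepsilon/10}$. Let $D$ be the power of two in $[k^{9/q},2k^{9/q})$, and let $N=D^q$. Then $D\le2P$.

Identify hash values with the leaves $j=(j_1,\dots,j_q)$ of the complete $D$-ary tree of depth $q$. The **true path** runs from the root to $j^*$.

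We apply Lemma 5 with a small constant $\zeta$, and only to circuits of size $O(m\log k)$. We choose $c$ so large that each quantity below of size $(m\log k)^{O(1)}$ is at most $P$. This covers the length, the number of variables and the coefficient norms of every wire.

In both constructions, all forms have coefficient norm $O(P)$. At the end we divide them by a common integer of size $O(P)$ to make these norms at most one. This loses a factor $O(P^2)$ in (i) and does not affect (ii). The vector $z$ in the proposition collects all variables other than $\lambda$.

#### Replicate model

**Step 1: potentials.** Give every node $\nu$ other than the root and the leaves a variable $y_\nu$. Set $y_{\rm root}=\lambda$, and set $y=0$ at the leaves.

Consider a tree edge from $\nu$ to its child $\nu a$ at depth $\ell$. Place on it a wire with input $y_\nu-y_{\nu a}$ and fresh private variables, for the circuit
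$$
\varphi(x)\wedge\big[(Hx)_\ell\ne a\big].
$$
This circuit is unsatisfiable exactly when $a=j^*_\ell$.

**Step 2: one list per leaf.** We combine forms through polynomial evaluation, a standard amplification device for linear systems (cf. [17, 19]). Let $h=\lceil\ln(8/\delta)/s\rceil$ and $J=\lceil8qh/\delta\rceil$.

For a leaf $j$, choose $h$ forms, with repetition, from each of the $q$ wires on its path. Call them $L^{(0)},\dots,L^{(qh-1)}$. For every such choice and every $r\in[J]$, put
$$
\sum_{t=0}^{qh-1}r^tL^{(t)}
$$
in the list $\mathcal L_j$. Each list has length $(m\log k)^{O(1)}\le P$.

*The true list is mostly large.* The inputs along the true path sum to $\lambda$, so one of them has absolute value at least $|\lambda|/q$. Its circuit is unsatisfiable. By Lemma 5(b), all but a $(1-s)^h\le\delta/8$ fraction of the choices include a form of absolute value at least $\theta|\lambda|/q$.

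For each such choice, interpolation shows that all but at most $qh-1$ values of $r$ give a value $\Omega(|\lambda|)$ in absolute value. Hence there is a constant $\theta'>0$ such that, for every assignment,

$$
\text{at least a }(1-\delta/4)\text{ fraction of }\mathcal L_{j^*}\text{ has absolute value at least }\theta'|\lambda|.\tag{4}
$$

*The other lists mostly vanish.* Set $y=1$ on the non-leaf nodes of the true path, including the root, and set $y=0$ elsewhere. Each wire that branches off the true path has input one and a satisfiable circuit. Give it the random solution of Lemma 5(a). Set all other private variables to zero.

The path to any leaf $j\ne j^*$ contains exactly one branching wire, and all its other wires vanish. Therefore

$$
\Pr[L\ne0]\le h\eta\qquad\text{for every }L\in\mathcal L_j,\ j\ne j^*.\tag{5}
$$

This assignment is $0/1$-valued, with $O(qDP)=O(P^2)$ nonzero entries. Since $h\eta\le\zeta(1+\ln(8/\delta))$, we may choose $\zeta$ so that $h\eta\le\delta^2(1-\delta)/2$.

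**Step 3: splitting the input.** Let $T=\lfloor(1-\delta)k/\tau\rfloor\ge1$. Take $T$ copies of the whole system on disjoint variables. With new variables $f_1,\dots,f_T$, give copy $e$ the root input

$$
\lambda_e=\frac{\lambda}{T}+f_e-\frac1T\sum_{e'}f_{e'},\qquad\text{so that}\qquad\sum_e\lambda_e=\lambda .
$$

The block $V_j$ consists of the $T$ copies of $\mathcal L_j$, with every form repeated $k$ times. The set $V$ is the union of the blocks.

**Property (i).** Let $n_*=|\mathcal L_{j^*}|$. Form $O$ by taking each of the $Tn_*$ forms of the true block $\lfloor k/(Tn_*)\rfloor$ times.

Since $k/T\ge\tau\ge k^\varepsilon$ and $n_*\le P$, each copy contributes at least $(1-\delta/4)k/T$ members. By (4), at least $(1-\delta/2)k/T$ members from copy $e$ have absolute value at least $\theta'|\lambda_e|$. At most $\tau\le(1-\delta)k/T$ of them are deleted. Thus

$$
\sum_{i\in O\setminus E}L_i^2\ \ge\ \frac{\delta k}{2T}\,\theta'^2\sum_e\lambda_e^2\ \ge\ \frac{\delta\theta'^2k}{2T^2}\,\lambda^2=\Omega\Big(\frac{\lambda^2\tau^2}{k}\Big).
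$$

After normalization, the bound is $\Omega(\lambda^2\tau^2k^{-1-\varepsilon/5})$. This implies (i).

**Property (ii).** Choose $e\in[T]$ uniformly. Set $\lambda=1$, and let $f$ be the $e$-th unit vector. Then $\lambda_e=1$, and all other root inputs vanish. Use the random assignment of Step 2 in copy $e$, and zero in the other copies. The squared norm is $O(P^2)\le k^\varepsilon$.

By (5), each form outside $V_{j^*}$ is nonzero with probability at most $h\eta/T$. Since $T\ge(1-\delta)k/(2\tau)$, the expected number of nonzero members of the multiset $S$ is at most
$$
\frac k\delta\cdot\frac{h\eta}{T}\le\delta\tau .
$$
Some outcome attains this bound, which proves (ii).

#### Distinct model

If $\tau>k^{1-\varepsilon/2}$, use the preceding construction. Its bound in (i) is $\Omega(\lambda^2\tau k^{-7\varepsilon/10})$, which suffices, and (ii) applies in particular to sets. Assume now that $\tau\le k^{1-\varepsilon/2}$.

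Here we use a flow in place of potentials. Give every non-root node, including the leaves, a variable $y_\nu$, and set $y_{\rm root}=\lambda$. The set $V$ contains three kinds of forms.

1. For each non-leaf node $\nu$, it has $2\tau$ copies of the conservation form $y_\nu-\sum_ay_{\nu a}$.
2. For each node $\nu a$ at depth $\ell$, it has a wire with input $y_{\nu a}$ and fresh private variables, for the circuit $\varphi(x)\wedge[(Hx)_\ell=a]$. The forms of the wire are repeated equally often, so that their total number lies in $[2\tau/s,3\tau/s]$. This is possible because the wire has length at most $P\le\tau$.
3. For each leaf $j$, it has $2\tau$ copies of the form $y_j$. These make up the block $V_j$.

The circuit in item 2 is satisfiable exactly when $a=j^*_\ell$.

**Property (i).** Call a node a *side node* if it is off the true path but its parent is on it. Let $O$ consist of $V_{j^*}$, the conservation forms on the true path, and the wires of the side nodes. Then $|O|=O(P\tau)\le k$.

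By telescoping, $\lambda$ is a sum of $qD+1$ terms: the variable $y_{j^*}$, the $q$ conservation forms on the true path, and the $q(D-1)$ side variables. One of these terms has absolute value at least $|\lambda|/(qD+1)$.

All side circuits are unsatisfiable. Whichever term is large, at least $2\tau$ members of $O$ therefore have absolute value at least $\theta|\lambda|/(qD+1)$. At least $\tau$ of them survive the deletions. After normalization, the sum in (i) is $\Omega(\lambda^2\tau/P^4)$, which is at least $\lambda^2\tau k^{-\varepsilon}$.

**Property (ii).** Set $y=1$ on the whole true path and $y=0$ elsewhere. Give the $q$ wires on the true path their random solutions, and set all other private variables to zero. The squared norm is $O(P)\le k^\varepsilon$.

Outside $V_{j^*}$, only forms of these $q$ wires can be nonzero. The expected number of nonzero ones is at most $3q\eta\tau/s$. This is at most $\delta\tau$ once $\zeta\le\delta/(3q)$. Some outcome therefore works for every set that avoids $V_{j^*}$. ∎

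### C.3 Proof of Lemma 4

The argument prunes a list of prefixes, as in work on membership comparability [20, 21]. Let $\varphi$ have a unique satisfying assignment $x^*$. We maintain a list of at most $k^4$ prefixes of equal length, starting with the empty prefix.

In each round, extend every prefix by one bit in both ways. Choose a uniformly random linear map $H$ that depends only on the bits exposed so far. There are fewer than $2k^8$ pairs of prefixes, and each pair collides with probability $1/N$. So $H$ is injective on the list except with probability at most $2/k$. Abort if it is not.

Build the instance of Proposition 1 and run the algorithm $k^2$ times independently. Keep the prefixes whose hash indexes a block met by some output. At most $k^3/\delta\le k^4$ prefixes remain. The prefix of $x^*$ is lost with probability at most $(1-1/k)^{k^2}\le e^{-k}$.

After at most $m$ rounds, test the remaining assignments. For large $m$, the total failure probability is at most $m(2/k+e^{-k})\le1/2$. Fact 2 gives $\mathrm{NP}=\mathrm{RP}$. ∎

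## D Proofs from Section 4

*Proof of Theorem 3.* We embed the linear forms so that a batch missing the hidden block can be confined to a hyperplane, while a good batch reveals a derivative across it.

Suppose an algorithm has constant ratio $\alpha>0$. The quantity $s|\kappa'(s)|/\kappa(s)$ is unbounded, since otherwise $\kappa$ would decay at most polynomially. Fix a rational $R>0$ with

$$
2R^2|\kappa'(2R^2)|\ge\frac3\alpha\,\kappa(2R^2).\tag{6}
$$

**Parameters.** Let $\varepsilon=\delta/6$ and $p=\lceil1/\varepsilon\rceil$, and let $J>p$ be a large constant. We run the algorithm with budget $\bar k=Jk$ and $\bar\tau=\tau(\bar k)$ deletions.

Apply Proposition 1 with $k=\lceil m^c\rceil$, with $\tau=\lceil\bar\tau/(J-p)\rceil$, and with $\delta_0=\min\{\delta/2,1/J\}$ in place of $\delta$. For large $J$ and $k$, we have $\tau\le(1-\delta_0)k$ and $\Delta=\Omega(k^\delta)$, so its hypotheses hold. Put $\omega=1/\lceil k^\varepsilon\rceil$.

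**The instance.** For $i\in V$ and $r\in[J]$, let
$$
d_i=(\omega a_i,\ v_i,\ 0),\qquad\xi_{ir}=r\omega\,d_i .
$$
Note that $|d_i|\le1$. The candidates are the points $(\xi_{ir},Re_{ir})$, where the $e_{ir}$ are orthonormal vectors in additional coordinates. The target is $(t,0)$, where $t=(R(1+\omega),0,0)$. Define

$$
G(\xi,\xi')=\kappa(2R^2+|\xi-\xi'|^2),\qquad b(\xi)=\kappa(R^2+|t-\xi|^2).
$$

The covariance of a candidate with the target is $b(\xi_{ir})$. The covariance of two candidates is $G(\xi_{ir},\xi_{i'r'})$, plus $\kappa(0)-\kappa(2R^2)$ if they are the same point.

The function $G$ is a mixture of Gaussian kernels whose mixing measure, $e^{-2R^2y}d\pi(y)$, has all moments. It is therefore a smooth positive semidefinite kernel. Let $\mathcal H$ be its reproducing kernel Hilbert space.

By the reproducing property, each directional derivative of fixed order of $g\in\mathcal H$ is $O(|g|)$, uniformly in the point, the unit direction and the dimension. In particular, writing $\partial_0$ for the derivative in the first coordinate,

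$$
(\partial_0g(0))^2\le2|\kappa'(2R^2)|\,|g|^2.\tag{7}
$$

The mixture representation also shows that directional derivatives of $b$ of fixed order are $O(1)$.

**Batches that miss the block.** Let $|S|\le\bar k$, and suppose $S$ uses no point with $i\in V_{j^*}$. Apply (ii) to the underlying set or multiset of indices $i$, obtaining $z$. After deleting at most $J\delta_0\tau\le\bar\tau$ members of $S$, every survivor has $L_i(1,z)=0$.

Since $|\omega z|^2\le\omega$, there is a real number $\chi$ for which $\mathbf n=(1,\omega z,\chi)$ has length $1+\omega$. All surviving $\xi_{ir}$ lie in the hyperplane $\mathbf n^\perp$. The distance from $t$ to this hyperplane is exactly $R$. If $t'$ is the projection of $t$ onto it, then $b(\xi)=G(t',\xi)$ on the hyperplane.

The covariance matrix of the survivors dominates their matrix under $G$ in the semidefinite order. Lemma 1(c) with $g=G(t',\cdot)$ therefore gives

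$$
F_{\bar\tau}(S)\le G(t',t')=\kappa(2R^2).\tag{8}
$$

**A good batch.** Take all $J$ points for every $i\in O$, and delete any $\bar\tau$ of them. Let $Y$ be the surviving set, and put $\sigma^2=1+\kappa(0)-\kappa(2R^2)$. The points are distinct, so Lemma 1(c) gives some $g\in\mathcal H$ with

$$
F(Y)=|g|^2+\sigma^{-2}\sum_{(i,r)\in Y}f(\xi_{ir})^2,\qquad f:=b-g .
$$

Since $F(Y)\le\kappa(0)$, both terms are $O(1)$.

Let $O'$ contain those $i\in O$ that keep at least $p+1$ points. Then $|O\setminus O'|\le\bar\tau/(J-p)\le\tau$.

By Taylor's theorem, $r\mapsto f(r\omega d_i)$ agrees on $[J]$ with a polynomial of degree at most $p$, up to an error $O(\omega^{p+1})$. The linear coefficient of this polynomial is $\omega\langle\nabla f(0),d_i\rangle$. Applying interpolation to each $i\in O'$ and summing gives

$$
\omega^2\sum_{i\in O'}\langle\nabla f(0),d_i\rangle^2=O\Big(\sum_{(i,r)\in Y}f(\xi_{ir})^2+k\omega^{2p+2}\Big)=O(1).
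$$

Now $\langle\nabla f(0),d_i\rangle=L_i(\omega\,\partial_0f(0),z)$, where $z$ is the middle part of $\nabla f(0)$. Property (i) yields
$$
\omega^4(\partial_0f(0))^2\,\Delta k^{-\varepsilon}=O(1),\qquad\text{so}\qquad(\partial_0f(0))^2=O(k^{5\varepsilon-\delta})=o(1).
$$

Hence $\partial_0g(0)=\partial_0b(0)+o(1)=2R|\kappa'(2R^2)|+o(1)$. By (7), uniformly over the deletions,
$$
F(Y)\ge|g|^2\ge2R^2|\kappa'(2R^2)|-o(1).
$$
The same lower bound therefore holds for the robust optimum.

**Conclusion.** By (6), the algorithm's expected robust value is at least $2\kappa(2R^2)$ for large $k$. By (8) and $F\le\kappa(0)$, its output uses the hidden block with probability at least $\kappa(2R^2)/\kappa(0)$, which is a positive constant. The output involves at most $Jk\le k/\delta_0$ members of $V$. Lemma 4 gives $\mathrm{NP}=\mathrm{RP}$. ∎
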